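\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Gegen}[1]{\tilde{C}_{#1}^{(\alpha)}}

\begin{document}
\title[The faithfulness bound]{On the faithfulness bound for positive definite thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Damase and Pascoe showed that a soft thresholding function which preserves correlation matrices of rank at most $n$ has linear Gegenbauer coefficient $\mathcal{O}(1/n)$. We give a short proof of their theorem, with the explicit bound $3/(n+2)$ for $n\geq 4$.

The proof averages the inequality $|\sin m\varphi|\leq m|\sin\varphi|$ over a slice of the sphere. It uses no asymptotics of orthogonal polynomials and does not differentiate the Gegenbauer series.
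\end{abstract}
\maketitle

\section{Introduction}
Let $M=(m_{ij})_{ij}$ be a sample correlation matrix whose small entries are believed to be noise. One can remove them by passing to $f[M]=(f(m_{ij}))_{ij}$, where $f$ is zero on $[-\varepsilon,\varepsilon]$; see \cite{BL}. When $f$ is continuous, this is called {\bf soft thresholding}. The question is how much of $M$ can survive if $f[M]$ must again be a correlation matrix.

\begin{definition}
Let $n\geq 2$. A continuous function $f:[-1,1]\to\mathbb{R}$ is {\bf positive definite on $S^{n-1}$} if $f[M]$ is a correlation matrix whenever $M$ is a correlation matrix, of any size, with rank at most $n$. In particular $f(1)=1$.
\end{definition}

Put $\alpha=(n-2)/2$, and let $\Gegen{k}$ be the Gegenbauer polynomial of degree $k$, normalized by $\Gegen{k}(1)=1$. By Schoenberg's theorem \cite{Sch}, the functions just defined are exactly the sums
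\begin{equation}\label{expansion}
f(t)=\sum_{k=0}^\infty a_k\Gegen{k}(t),\qquad a_k\geq 0,\qquad \sum_{k=0}^\infty a_k=1.
\end{equation}
Since $\Gegen{1}(t)=t$, the coefficient $a_1$ is the weight that $f[M]$ gives to $M$. For a compact set $K\subseteq[-1,1)$, the {\bf faithfulness constant} $\tau_{K,n}\in[0,1]$ is the supremum of $a_1$ over the functions \eqref{expansion} that vanish on $K$.

The main theorem of Damase and Pascoe \cite[Theorem 5.3]{DP} is
\begin{equation}\label{main}
\lim_{\varepsilon\to0}\tau_{[-\varepsilon,\varepsilon],n}\leq\frac{\Sigma}{1+\Sigma},
\qquad
\Sigma=\sup_{k\geq3\text{ odd}}\bigl|(\Gegen{k})'(0)\bigr|,
\end{equation}
where the bound is read as $1$ if $\Sigma=\infty$. They differentiate \eqref{expansion} term by term at $0$. To justify this, they write the derivatives as Gegenbauer polynomials of parameter $\alpha+1$ and apply Darboux's asymptotic formula. The rate $\mathcal{O}(1/n)$ then requires a separate evaluation of $\Sigma$. The resulting constant, $3/(n+2)$ for $n\geq4$, is recorded without derivation in \cite[Section 5.2]{DP}.

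We replace all of these steps by one elementary inequality, Lemma \ref{oddbound}. For $n=4$ it is a bound on a quotient of sines, and for larger $n$ it follows by averaging. It gives an explicit bound for two point thresholding when $n\geq4$ (Theorem \ref{twopt}), and from there both \eqref{main} and the value of $\Sigma$ (Theorem \ref{intthm}). No result of \cite{DP} is used.

We do keep an idea of \cite{DP}, which is to balance $a_1$ against the other odd coefficients. That paper also suggests reaching intervals from pairs of points by L'H\^opital's rule. Such a passage needs control uniform in the degree, and our lemma provides it. The averaging identity that we use, and prove, is classical: it is a case of the Feldheim--Vilenkin integral \cite{AF}, \cite[p.~315]{AAR}. Taking absolute values in the related Laplace integral is a standard way to bound Gegenbauer polynomials, used recently in \cite{CS,GL}; Section \ref{four} explains why that bound does not suffice here. Ziegel \cite{Zie} also passes to lower dimensional spheres, to show that the functions \eqref{expansion} are differentiable on $(-1,1)$ when $n\geq4$.

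\section{Background}
We recall the textbook description of Gegenbauer polynomials; see \cite[Chapter IV, \S2]{SW} and \cite[\S4.7]{Sze}.

\subsection{Zonal harmonics}\label{zonal}
Let $n\geq3$. There is exactly one harmonic polynomial on $\mathbb{R}^n$ that is homogeneous of degree $k$, is invariant under the orthogonal maps fixing $e_1$, and equals $1$ at $e_1$. It is called the {\bf zonal harmonic} of degree $k$, and its value at $x\in S^{n-1}$ is $\Gegen{k}(x_1)$. For $n=2$ one has $\tilde{C}^{(0)}_k(\cos\theta)=\cos k\theta$.

In every dimension $\Gegen{k}$ has the parity of $k$ and satisfies $|\Gegen{k}|\leq1$ on $[-1,1]$. Hence \eqref{expansion} converges absolutely.

\subsection{Two explicit cases}
The zonal harmonic of degree $k$ on $\mathbb{R}^4$ is
\begin{equation}\label{dimfour}
P_k(x)=r^k\,\frac{\sin((k+1)\theta)}{(k+1)\sin\theta},
\end{equation}
where $r=(x_1^2+x_2^2+x_3^2+x_4^2)^{1/2}$ and $x_1=r\cos\theta$. The quotient is extended by continuity where $\sin\theta=0$. The cubic Gegenbauer polynomial is
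\begin{equation}\label{cubic}
\Gegen{3}(t)=t\left(t^2-\frac{3(1-t^2)}{n-1}\right).
\end{equation}

\section{Averaging from dimension four}
When $n\geq4$, changing one sign in \eqref{cubic} produces a bound for every odd degree beyond the first.

\begin{lemma}\label{oddbound}
Let $n\geq4$ and let $k\geq3$ be odd. Then, for $-1\leq t\leq1$,
\[
|\Gegen{k}(t)|\leq|t|\,\rho(t),\qquad\text{where }\rho(t)=t^2+\frac{3(1-t^2)}{n-1}.
\]
\end{lemma}

\begin{proof}
Write $k+1=2m$. Then
\[
|\sin((k+1)\theta)|\leq m|\sin2\theta|=(k+1)|\sin\theta\cos\theta|,
\]
so \eqref{dimfour} gives
\begin{equation}\label{pointwise}
|P_k(x)|\leq r^k|\cos\theta|=|x_1|\,r^{k-1}\leq|x_1|\,r^2\qquad\text{when }r\leq1.
\end{equation}

Regard $P_k$ as a harmonic polynomial on $\mathbb{R}^n$ that depends only on the first four coordinates. The average of $P_k(Ux)$ over the orthogonal maps $U$ fixing $e_1$ has all the properties listed in Section \ref{zonal}, so it is the zonal harmonic on $\mathbb{R}^n$. In other words, $\Gegen{k}(t)$ is the mean of $P_k$ over the slice $\{x\in S^{n-1}:x_1=t\}$.

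On this slice $r\leq1$, and the squares $x_2^2,\dots,x_n^2$ have equal means and sum to $1-t^2$. The mean of $r^2$ is therefore $\rho(t)$. Averaging \eqref{pointwise} over the slice completes the proof.
\end{proof}

\section{Explicit faithfulness bounds}

\subsection{Two point thresholding}
\begin{theorem}\label{twopt}
Let $n\geq4$ and $K=\{-\varepsilon,\varepsilon\}$ with $0<\varepsilon<1$. Then
\[
\tau_{K,n}\leq\frac{\rho(\varepsilon)}{1+\rho(\varepsilon)}
=\frac{3+(n-4)\varepsilon^2}{n+2+(n-4)\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Let $f$ be as in \eqref{expansion}, with $f(\pm\varepsilon)=0$. The coefficients other than $a_1$ are nonnegative and sum to $1-a_1$. By parity and Lemma \ref{oddbound},
\[
0=\frac{f(\varepsilon)-f(-\varepsilon)}{2\varepsilon}
=a_1+\sum_{k\geq3\text{ odd}}a_k\frac{\Gegen{k}(\varepsilon)}{\varepsilon}
\geq a_1-(1-a_1)\rho(\varepsilon).
\]
Thus $a_1\leq\rho(\varepsilon)/(1+\rho(\varepsilon))$.
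\end{proof}

\subsection{Interval thresholding}
\begin{theorem}[Damase--Pascoe]\label{intthm}
The inequality \eqref{main} holds for every $n\geq2$. If $n=2$ or $3$, then $\Sigma=\infty$. If $n\geq4$, then $\Sigma=3/(n-1)$ and
\[
\tau_{[-\varepsilon,\varepsilon],n}\leq\frac{3}{n+2}=\frac{\Sigma}{1+\Sigma}
\qquad\text{for all }0<\varepsilon<1.
\]
\end{theorem}

\begin{proof}
The limit in \eqref{main} exists because $\tau_{[-\varepsilon,\varepsilon],n}$ is monotone in $\varepsilon$.

Let $n\geq4$. A function vanishing on $[-\varepsilon,\varepsilon]$ vanishes at $\pm\delta$ for all $0<\delta\leq\varepsilon$. Apply Theorem \ref{twopt} to $\{-\delta,\delta\}$ and let $\delta\to0$ to get the bound $3/(n+2)$. Dividing the inequality of Lemma \ref{oddbound} by $|t|$ and letting $t\to0$ gives $\Sigma\leq3/(n-1)$, and by \eqref{cubic} the degree $k=3$ attains this value.

For $n=2,3$ we need only check that $\Sigma=\infty$, since \eqref{main} then says that the limit is at most $1$. For $n=2$ and odd $k$, we have $|(\Gegen{k})'(0)|=k$. For $n=3$, the Legendre generating function $\sum_k\Gegen{k}(t)s^k=(1-2ts+s^2)^{-1/2}$ has $t$-derivative $s(1+s^2)^{-3/2}$ at $t=0$. Hence $|(\Gegen{2m+1})'(0)|=\prod_{j=1}^m\bigl(1+\frac{1}{2j}\bigr)$, which is unbounded.
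\end{proof}

\section{Remarks}

\subsection{Sharpness for two points}
Let $n\geq4$ and $\varepsilon^2\leq3/(n+2)$. By \eqref{cubic},
\[
\frac{t^3-\varepsilon^2t}{1-\varepsilon^2}
=\frac{1}{1-\varepsilon^2}\left[\Bigl(\frac{3}{n+2}-\varepsilon^2\Bigr)\Gegen{1}(t)+\frac{n-1}{n+2}\,\Gegen{3}(t)\right].
\]
This function has the form \eqref{expansion} and vanishes at $\pm\varepsilon$. Together with Theorem \ref{twopt}, it proves the limit
\[
\lim_{\varepsilon\to0}\tau_{\{-\varepsilon,\varepsilon\},n}=\frac{3}{n+2}
\]
stated in \cite[Section 5.2]{DP}. We do not claim that $3/(n+2)$ is optimal for intervals.

\subsection{The role of dimension four}\label{four}
Averaging the planar harmonic $(x_1+ix_2)^k$ over the slice $x_1=t$, in place of $P_k$, gives Laplace's integral for $\Gegen{k}(t)$. Taking absolute values there discards the cancellation at $t=0$, so the resulting bound is of no use after division by $t$. In dimension four the factor $|x_1|$ is already present in the pointwise bound \eqref{pointwise}, with a constant independent of $k$. Dimensions two and three admit no such constant, since $\Sigma=\infty$ there.

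The argument also explains the rate $1/n$. For $n\geq4$, the number $\Sigma=3/(n-1)$ is the mean squared length of three coordinates of a unit vector in $\mathbb{R}^{n-1}$.

\end{document}
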